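# A short proof of convergence of a quantization scheme for an optimal multiple stopping problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the quantization scheme of Ben Latifa, Bonnans and Mnif for swing options in the one-dimensional Black–Scholes model, with a nonnegative Lipschitz payoff. Their convergence theorem is derived from two elementary estimates. One couples the scheme with the Brownian motion, and the other rounds a stopping time down to the time grid. With time step $h$, $N$ quantization points and truncation level $R$, the error is $O(\sqrt h+1/N+1/R)$, uniformly in time and on bounded sets of prices. For a bounded payoff, the limit is the unique viscosity solution of the associated variational inequality, once its jumps in time are taken into account.

## 1 Introduction

In [6], Ben Latifa, Bonnans and Mnif proposed a scheme for the swing option problem of Carmona and Touzi [8], in which the Gaussian increments are replaced by optimal quantizers. Their main result [6, Theorem 4.1 and Corollary 4.1] is the convergence of this scheme as $h\to0$, $N\sqrt h\to\infty$ and $R\to\infty$. They obtained it by the viscosity method of Barles and Souganidis [4]. Here we give a direct proof, which also provides a rate and removes the relation between $N$ and $h$. The error bound [6, Theorem 3.1] concerns a different algorithm, the quantization tree of Bally and Pagès [3], and is not discussed.

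Fix a maturity $T>0$, a refraction time $\delta>0$, a number $\ell$ of exercise rights, $r>0$ and $\sigma\in\mathbb R$. Let $W$ be a Brownian motion with completed natural filtration $(\mathcal F_s)_{s\ge0}$. The price started at $x>0$ is
$$X_s=X^x_s=x\,e^{\mu s+\sigma W_s},\qquad \mu=r-\sigma^2/2 .$$
The payoff $\phi:(0,\infty)\to[0,\infty)$ is Lipschitz with constant $L$. As in [6, (4.4)–(4.5)], the rewards and value functions are defined on $[0,T]\times(0,\infty)$ by $v^{(0)}=0$ and, for $k=1,\dots,\ell$,
$$g^{(k)}(t,x)=\phi(x)+\mathbf 1_{\{t\le T-\delta\}}\,e^{-r\delta}\,E\big[v^{(k-1)}(t+\delta,X_\delta)\big],\tag{1.1}$$
$$v^{(k)}(t,x)=\sup_{0\le\tau\le T-t}E\big[e^{-r\tau}g^{(k)}(t+\tau,X_\tau)\big],\tag{1.2}$$
where $\tau$ ranges over stopping times. The associated Hamilton–Jacobi–Bellman variational inequality (HJBVI) is
$$\min\Big\{rv^{(k)}-\partial_tv^{(k)}-\tfrac12\sigma^2x^2\partial_{xx}v^{(k)}-rx\,\partial_xv^{(k)};\ v^{(k)}-g^{(k)}\Big\}=0,\tag{1.3}$$
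with $v^{(k)}(T,\cdot)=\phi$.

The value may jump just after the dates $d_j=T-j\delta$, as Bender [7] observed. For example, take $\phi(x)=(K-x)^+$, $k\ge2$ and $\delta\le T$. Then $v^{(k)}(d_1,x)\ge K(1+e^{-r\delta})-2x$, whereas $v^{(k)}(t,x)\le K$ for $t>d_1$. The global continuity required in [6, Definition 1.1] must therefore be relaxed. For $j\ge0$ with $d_j\ge0$, let $I_j=(d_{j+1},d_j]\cap[0,T]$, and call $I_j\times(0,\infty)$ a *strip*.

**Definition 1.1.** Let $u^{(0)}=0$ and let $u^{(1)},\dots,u^{(\ell)}$ be bounded and continuous on each strip. Let $\gamma^{(k)}$ be the reward obtained from $u^{(k-1)}$ by (1.1). This family is a *viscosity solution* of the HJBVI if, for each $k\ge1$:

(i) $u^{(k)}(T,\cdot)=\phi$, and in the interior of each strip $u^{(k)}$ solves (1.3), with obstacle $\gamma^{(k)}$, in the usual viscosity sense;

(ii) $u^{(k)}(d_j,x)=\max\{\gamma^{(k)}(d_j,x),\,u^{(k)}(d_j+,x)\}$ for $j\ge1$ and $x>0$.

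Condition (ii) is automatic for a continuous function lying above its obstacle.

Let us indicate the origin of the ingredients. Error estimates based on a direct probabilistic comparison of two optimization problems are well established; see [3] for stopping and Picarelli and Reisinger [14] for control. Couplings of centred discrete noise with Gaussian noise are used by Javeed and Milz [11]. Jensen's inequality for an optimal quantizer is already applied to a single time step in [6].

The closest work on the time discretization is that of Ano [1, 2], where condition (ii) also appears. It treats exact transitions on grids containing the dates $d_j$, by rounding stopping times up and proving Hölder estimates on each strip. We round down instead, and shift the Brownian motion by one step so that the rounded time is still a stopping time. Monotonicity in time then replaces regularity in time. This shift is close in spirit to Krylov's shaking of the coefficients [12].

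Section 2 recalls two facts on quantization. Section 3 describes the scheme and contains the whole proof of convergence. Section 4 checks that the value functions solve the HJBVI. Section 5 compares the argument with that of [6].

## 2 Background on optimal quantization

Let $U$ be a standard normal variable. An optimal quadratic quantizer of level $N$ is a Borel map $q:\mathbb R\to\mathbb R$ minimizing $\|U-q(U)\|_2$ among maps with at most $N$ values. We fix such a $q$. It satisfies
$$E[U\mid q(U)]=q(U),\qquad \|U-q(U)\|_2\le c/N,\tag{2.1}$$
where $c$ is an absolute constant. The identity holds because $E[U\mid q(U)]$ takes at most $N$ values and is the unique best $L^2$ approximation of $U$ by a function of $q(U)$. The inequality follows from Zador's theorem [10, Theorem 6.2], by which $N\|U-q(U)\|_2$ has a finite limit.

## 3 Numerical scheme for the one-dimensional case

**Notations.** We assume $0<h<\min(\delta,T)$, $N\ge1$ and $R>0$. The letter $C$ denotes constants depending only on $r,\sigma,T,\ell,L$. We set $X^*=\sup_{s\le T}X_s$. Doob's inequality for the martingale $e^{-rs}X_s$ and the mean value theorem give, respectively,
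$$\|X^*\|_2\le Cx,\qquad |a-b|\le(a+b)\,|\log a-\log b|\quad(a,b>0).\tag{3.1}$$

Let $\hat Y_s=e^{\mu s+\sigma\sqrt s\,q(U)}$. The scheme [6, (4.6)] is given by $\hat v^{(0)}=0$ and
$$\hat g^{(k)}(t,x)=\phi(x)+\mathbf 1_{\{t\le T-\delta\}}\,e^{-r\delta}\,E\big[\hat v^{(k-1)}(t+\delta,R\wedge x\hat Y_\delta)\big],$$
$$\hat v^{(k)}(t,x)=\begin{cases}\phi(x),&T-h\le t\le T,\\[2pt] \max\big\{\hat g^{(k)}(t,x),\ e^{-rh}E\big[\hat v^{(k)}(t+h,R\wedge x\hat Y_h)\big]\big\},&0\le t<T-h.\end{cases}\tag{3.2}$$

We use the backward programming formula [13]. Let $(\xi_n)$ be a Markov chain with kernel $P$ relative to some filtration, with $\xi_0=x$, and let the rewards $f_n(\xi_n)$ be integrable. Then
$$\sup_{0\le\nu\le m}E[f_\nu(\xi_\nu)]=u_0(x),\quad\text{where } u_m=f_m,\quad u_n=\max\{f_n,Pu_{n+1}\},\tag{3.3}$$
and $\nu$ ranges over the stopping times of that filtration. In particular, the supremum does not depend on the realization of the chain or on the filtration.

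The following standard properties (compare [1, Theorem 3.2]) are all that we need about the exact problem.

**Proposition 3.1.** *The functions $g^{(k)}$ and $v^{(k)}$ are nonnegative, nonincreasing in $t$ and $kL$-Lipschitz in $x$.*

*Proof.* We argue by induction on $k$. For every bounded stopping time $\tau$ we have $E[e^{-r\tau}|X^x_\tau-X^y_\tau|]=|x-y|$. Hence (1.1) adds at most $L$ to the Lipschitz constant, and (1.2) does not increase it. If $v^{(k-1)}$ is nonnegative and nonincreasing in $t$, so is $g^{(k)}$. So is $v^{(k)}$, because increasing $t$ in (1.2) reduces both the reward and the set of stopping times. ∎

### 3.1 Convergence of the scheme

**Theorem 3.1.** *Let $\phi\ge0$ be Lipschitz and $0<h<\min(\delta,T)$. For all $N\ge1$, $R>0$, $k\le\ell$ and $(t,x)\in[0,T]\times(0,\infty)$,*
$$\big|\hat v^{(k)}(t,x)-v^{(k)}(t,x)\big|\le C(1+x^2)\Big(\sqrt h+\frac1N+\frac1R\Big).$$

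The proof rests on two lemmas. The first accounts for quantization and truncation.

**Lemma 3.1.** *Let $s>0$ and let $m\ge0$ be an integer with $ms\le T$. Put $U_n=(W_{ns}-W_{(n-1)s})/\sqrt s$ and*
$$Z_0=x,\qquad Z_n=R\wedge\big(Z_{n-1}\,e^{\mu s+\sigma\sqrt s\,q(U_n)}\big).$$
*Then*
$$E\max_{n\le m}Z_n^2\le Cx^2,\qquad E\max_{n\le m}|Z_n-X_{ns}|\le C\Big(\frac xN+\frac{x^2}R\Big).$$

*Proof.* Let $\hat W_n=\sqrt s\sum_{i\le n}q(U_i)$, and let $\hat X_n=xe^{\mu ns+\sigma\hat W_n}$ be the chain without truncation. Let $\mathcal H$ be the $\sigma$-field generated by $q(U_1),\dots,q(U_m)$. By (2.1) and independence, $\hat W_n=E[W_{ns}\mid\mathcal H]$ for $n\le m$. Jensen's inequality gives
$$0<Z_n\le\hat X_n\le A:=E[X^*\mid\mathcal H],\qquad\|A\|_2\le Cx,$$
which proves the first bound. No truncation occurs on $\{A\le R\}$, so
$$0\le\hat X_n-Z_n\le A\,\mathbf 1_{\{A>R\}}\le A^2/R .$$
By (2.1), $W_{ns}-\hat W_n$ is a centred random walk whose steps have variance at most $sc^2/N^2$. By Doob's inequality, $B=\max_{n\le m}|W_{ns}-\hat W_n|$ satisfies $\|B\|_2\le2c\sqrt T/N$. Finally, (3.1) gives
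$$\max_{n\le m}|Z_n-X_{ns}|\le|\sigma|(A+X^*)B+A^2/R,$$
and the second bound follows from the Cauchy–Schwarz inequality. ∎

The second lemma accounts for the time step. Given $t\in[0,T]$, let $m$ be the least integer $m\ge0$ with $t+mh\ge T-h$. Thus $mh\le T-t\le(m+1)h$. Define
$$w^{(k)}(t,x)=\sup_{0\le\nu\le m}E\big[e^{-r\nu h}g^{(k)}(t+\nu h,X_{\nu h})\big],\tag{3.4}$$
where $\nu$ ranges over the stopping times of $(\mathcal F_{nh})_{n\ge0}$.

**Lemma 3.2.** *We have $0\le v^{(k)}(t,x)-w^{(k)}(t,x)\le Cx\sqrt h$.*

*Proof.* The first inequality holds because $\nu h$ is admissible in (1.2). For the second, set
$$X'_s=x\,e^{\mu s+\sigma(W_{s+h}-W_h)} .$$
The process $X'$ has the law of $X$, and $(X'_{nh})$ is a Markov chain relative to $(\mathcal F_{(n+1)h})_{n\ge0}$. By (3.3), we may compute (3.4) with this chain and this filtration.

Given a stopping time $\tau\le T-t$, let $\nu=\min\{n\ge0:\tau\le(n+1)h\}$. Then
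$$\nu\le m,\qquad \nu h\le\tau\le(\nu+1)h,\qquad\{\nu\le n\}=\{\tau\le(n+1)h\}\in\mathcal F_{(n+1)h}.$$
So $\nu$ is admissible for the shifted chain. Since $\nu h\le\tau$, Proposition 3.1 gives
$$E\big[e^{-r\tau}g^{(k)}(t+\tau,X_\tau)\big]\le E\big[e^{-r\nu h}g^{(k)}(t+\nu h,X_\tau)\big]\le w^{(k)}(t,x)+kL\,E|X'_{\nu h}-X_\tau| .$$
Moreover,
$$\log X'_{\nu h}-\log X_\tau=\mu(\nu h-\tau)+\sigma(W_{(\nu+1)h}-W_\tau)-\sigma W_h .$$
As $(\nu+1)h$ is an $(\mathcal F_s)$-stopping time in $[\tau,\tau+h]$, this variable has $L^2$ norm at most $|\mu|h+2|\sigma|\sqrt h$. By (3.1) and the Cauchy–Schwarz inequality, $E|X'_{\nu h}-X_\tau|\le Cx\sqrt h$. We conclude by taking the supremum over $\tau$. ∎

*Proof of Theorem 3.1.* Put $\eta=\sqrt h+1/N+1/R$. The case $k=0$ is trivial. Assume the bound for $k-1$. If $t\le T-\delta$, Proposition 3.1 and Lemma 3.1, with one step of length $s=\delta$, give
$$|\hat g^{(k)}(t,x)-g^{(k)}(t,x)|\le E\big[C\eta(1+Z_1^2)+kL|Z_1-X_\delta|\big]\le C\eta(1+x^2).\tag{3.5}$$
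If $t>T-\delta$, the left side is zero.

Now let $m$ be as in (3.4), and let $Z$ be the chain of Lemma 3.1 with $s=h$. Since $h<\delta$, we have $\hat v^{(k)}(t+mh,\cdot)=\phi=\hat g^{(k)}(t+mh,\cdot)$. Hence (3.2) and (3.3) yield
$$\hat v^{(k)}(t,x)=\sup_{0\le\nu\le m}E\big[e^{-r\nu h}\hat g^{(k)}(t+\nu h,Z_\nu)\big],$$
over the same stopping times as in (3.4). By (3.5), Proposition 3.1 and Lemma 3.1,
$$|\hat v^{(k)}(t,x)-w^{(k)}(t,x)|\le E\max_{n\le m}\big[C\eta(1+Z_n^2)+kL|Z_n-X_{nh}|\big]\le C\eta(1+x^2).$$
Lemma 3.2 completes the induction. ∎

## 4 Viscosity solution of the HJBVI

In [6], the identification of the value function with the viscosity solution is quoted from [5]. Because of the jumps, we check it here. We use the following classical result on a single stopping problem [9, Proposition 2.3 and Section 8], applied in the variable $\log x$.

*Let $a<b$. Let $\gamma$ on $[a,b]\times(0,\infty)$ and $f$ on $(0,\infty)$ be bounded and continuous, with $f\ge\gamma(b,\cdot)$. Then*
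$$u(t,x)=\sup_{0\le\tau\le b-t}E\Big[e^{-r\tau}\big(\gamma(t+\tau,X_\tau)\mathbf 1_{\{\tau<b-t\}}+f(X_\tau)\mathbf 1_{\{\tau=b-t\}}\big)\Big]\tag{4.1}$$
*is the unique bounded continuous function on $[a,b]\times(0,\infty)$ that equals $f$ at time $b$ and is a viscosity solution of (1.3), with obstacle $\gamma$, on $(a,b)\times(0,\infty)$.*

**Proposition 4.1.** *If $\phi$ is also bounded, $(v^{(k)})_{k\le\ell}$ is the unique viscosity solution of the HJBVI in the sense of Definition 1.1.*

*Proof.* We have $0\le v^{(k)}\le k\sup\phi$. By the dynamic programming principle at a deterministic time $b\le T$, the function $v^{(k)}$ is given for $t\le b$ by (4.1) with $\gamma=g^{(k)}$ and $f=v^{(k)}(b,\cdot)$. This principle needs no continuity in time. It follows from the Markov property at time $b-t$; nearly optimal continuations can be chosen constant on small intervals of prices, since the expected reward of each stopping time is $kL$-Lipschitz in the initial price.

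Suppose that $v^{(k-1)}$ is continuous on each strip. Then so is $g^{(k)}$, by dominated convergence and the inclusion $I_j+\delta\subset I_{j-1}$ for $j\ge1$. The function $v^{(k)}(d_j,\cdot)$ is Lipschitz and dominates $g^{(k)}(d_j,\cdot)$. The quoted result, on each interval $[a,d_j]\subset I_j$, shows that $v^{(k)}$ is continuous on the strip and satisfies (i).

In (ii), the inequality $\ge$ follows from the choice $\tau=0$ and monotonicity in time. Conversely, (4.1) with $b=d_j+\varepsilon$ and Proposition 3.1 give
$$v^{(k)}(d_j,x)\le\max\{g^{(k)}(d_j,x),\,v^{(k)}(d_j+\varepsilon,x)\}+kL\,E\sup_{s\le\varepsilon}|X_s-x|,$$
and we let $\varepsilon\downarrow0$.

Uniqueness follows by induction on $k$ and, for fixed $k$, on $j$. Level $k-1$ determines the obstacle. The terminal condition, or (ii), determines the value at $d_j$. The quoted result then determines the solution on $I_j\times(0,\infty)$. ∎

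Theorem 3.1 and Proposition 4.1 together give the convergence theorem.

**Corollary 4.1.** *Let $\phi\ge0$ be bounded and Lipschitz. As $h\to0$, $N\to\infty$ and $R\to\infty$, the functions $\hat v^{(k)}$, $k=1,\dots,\ell$, converge to the unique viscosity solution of the HJBVI in the sense of Definition 1.1. The convergence is uniform on $[0,T]\times(0,\bar x]$ for every $\bar x>0$.*

## 5 Comparison with the viscosity method

Corollary 4.1 contains [6, Theorem 4.1 and Corollary 4.1], with the notion of solution adjusted as in Section 1. The stability hypothesis of [6] makes $\phi=\hat v^{(k)}(T,\cdot)$ bounded, and its limiting regime implies $N\to\infty$. Our convergence is locally uniform on every subset $D$ of $[0,T]\times(0,\infty)$, including the dates $d_j$.

The proof in [6] requires a Lipschitz estimate for the discrete solutions, stability, and two consistency lemmas. It then uses half-relaxed limits and a comparison theorem, in an induction where consistency at one level depends on convergence at the previous one. The date $T-\delta$ receives a separate argument, which invokes continuity of $v^{(k)}$ there.

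None of these steps occurs in Section 3. Apart from (2.1), it uses only finite backward induction, optional stopping and the inequalities of Jensen, Doob and Cauchy–Schwarz. Viscosity theory enters only in Section 4, which does not involve the scheme.

The condition $N\sqrt h\to\infty$ in [6] corresponds to adding $T/h$ local errors of size $\sqrt h/N$ in absolute value. In Lemma 3.1 these errors are independent and centred, so their sum has size $1/N$ for every $h$.
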